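# Strategy Transfer: Making Simultaneous-Move Search Improve Its Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

AlphaZero-style training relies on search returning something better than the prior it was given. In simultaneous-move games, search solves each node by regret matching, and Simultaneous AlphaZero supplies the prior through learned regrets. We ask whether this search improves its prior, and how much search an improvement takes.

First, we show that regret transfer falls short even when it is exact. In every matrix game with a unique, fully mixed, nonuniform equilibrium, a prior with Nash gap $\varepsilon$ followed by $T$ iterations leaves a gap of $\Omega(\min\{\varepsilon,T^{-1/2}\})$ at every transfer weight. Second, initializing the regrets with a multiple of the prior *strategy* replaces this minimum by the product $O(\varepsilon T^{-1/2})$. The bound extends to tree search and gives an end-to-end training guarantee with a fixed budget and no exploration bias. Third, we find the smallest budget exactly. With six iterations per search, training converges geometrically near the solution of every finite discounted zero-sum Markov game. With five or fewer, it fails at every weight.

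## 1 Introduction

An agent that combines learning with search uses each to correct the other. A network proposes a policy, search refines it, and the network is fitted to the result. This can work with short searches only if a better prior produces a better search result.

Simultaneous moves make that property delicate. Each node is a matrix game, and the usual node solver, regret matching, tends to circle a mixed equilibrium without approaching it. Becker and Sunberg (2025) address this setting with Simultaneous AlphaZero (SM-AZ), which warm-starts the solver from learned regrets and average strategies. They prove that the warm start preserves the no-regret guarantee. However, their bounds add the prior's error to the solver's error, and they train with transfer switched off. Their end-to-end bound also contains an exploration bias and requires search budgets above an unquantified threshold.

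This raises a question. *Is warm-started regret-matching search a policy improvement operator, and if so, at what budget?*

**Contributions.** We prove that transferring regrets gains at most a constant factor over the better of the prior alone and the search alone (Theorem 1). The obstruction is that true regrets are orthogonal to a fully mixed equilibrium. We then analyze *strategy transfer*, which points the initial regrets along the prior strategy and needs no regret network. Its error is proportional to the error of the priors, both at one node (Theorem 2) and in a tree (Theorem 3). This gives a fixed-budget training guarantee (Theorem 4). Finally, we prove that six iterations per search are necessary and sufficient for local convergence of the training loop (Theorem 5).

## 2 Background

We consider two-player zero-sum Markov games with state space $\mathcal S$, at most $n$ actions per player, deterministic transitions $f$, and discount $\gamma<1$. Rewards are scaled to $[0,1-\gamma]$, and all value functions take values in $[0,1]$. A value function $V$ defines the stage game
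$$Q_V(s)(a)=r(s,a)+\gamma V(f(s,a)).$$
We write $V^*$ for the game value and $Q^*=Q_{V^*}$. An equilibrium policy plays an equilibrium of $Q^*(s)$ at every state.

### 2.1 Normal Form Games and Regret Matching

Let $A$ be a payoff matrix with entries in $[0,1]$, with Player 1 maximizing. For a profile $\sigma=(\sigma_1,\sigma_2)$, the payoff and the immediate regret are
$$u(\sigma)=\sigma_1^\top A\sigma_2,\qquad g^A(\sigma)=\big(A\sigma_2-u(\sigma)\mathbf 1,\ \ u(\sigma)\mathbf 1-A^\top\sigma_1\big).$$
We stack the two players' vectors and drop the superscript $A$ when it is clear. The norm $\|\cdot\|$ is Euclidean, $\|A\|_\infty$ is the largest absolute entry, and $z^\pm=\max(\pm z,0)$ entrywise.

The Nash gap is $\operatorname{gap}_A(\sigma)=\sum_i\max_a g_i(\sigma)(a)$. Let $\operatorname{dist}_A(\sigma)$ be the distance from $\sigma$ to the set of equilibria. By the error bound of Hoffman (1952), every $A$ has a finite $\kappa(A)\ge1$ such that
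$$\operatorname{dist}_A(\sigma)\le\kappa(A)\operatorname{gap}_A(\sigma)\quad\text{for all }\sigma.\tag{1}$$

Regret matching (Hart and Mas-Colell 2000) starts from a vector $R_0$. For $t=0,\dots,T-1$ it sets
$$\sigma_{i,t}=R_{i,t}^+/\|R_{i,t}^+\|_1,\qquad R_{t+1}=R_t+g(\sigma_t),$$
playing uniformly when $R_{i,t}^+=0$.

### 2.2 Regret Transfer

SM-AZ holds an average regret $\hat R$ and an average strategy $\hat\sigma$. For a weight $m\ge0$, written $wT_1$ by Becker and Sunberg, it starts at $R_0=m\hat R$ and returns
$$\sigma^{\mathrm{RT}}=\frac{m\hat\sigma+\sum_{t<T}\sigma_t}{m+T}.$$

Call $(\hat R,\hat\sigma)$ *exact* if it is a weighted average of finitely many pairs $(g(\sigma),\sigma)$ and each $\hat R_i$ either is zero or has a positive entry. Regret matching produces exact pairs when started from zero or from an exact pair. Exactness therefore describes transfer with no fitting error and no change of game.

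## 3 Related Work

Regret transfer is due to Brown and Sandholm (2014), who later constructed warm starts from the payoffs against a given strategy (Brown and Sandholm 2016). Both guarantees credit the prior with a number of virtual iterations. Waugh et al. (2015) fit regrets by regression. Bounds proportional to the initial distance from equilibrium are standard for optimistic gradient methods, where the dependence on $T$ is better than ours, and Harris et al. (2023) use such bounds for meta-learning. Theorem 2 obtains one for unmodified regret matching.

Farina et al. (2023) showed that keeping the regret vector away from zero stabilizes regret matching. Zhang, Anagnostides, and Sandholm (2025) interpret its nondecreasing norm as an inverse step size. We use both ideas, along with the Minty inequality exploited by Cai et al. (2025). Our energy function resembles the conserved quantity of Mertikopoulos, Papadimitriou, and Piliouras (2018).

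Geometric convergence in matrix games is known for extragradient and predictive variants of regret matching (Cai et al. 2025; Li and Huang 2026a,b). Li and Huang (2026b) also point to a scheme of Zhang and Stella that re-anchors regrets, which we have not compared with ours. Combining restarts with (1) is a classical route to such rates (Gilpin, Peña, and Sandholm 2012). The damping of rotation by averaging underlies Lookahead-Minmax (Chavdarova et al. 2021). Theorem 5 differs in identifying an exact, game-independent budget for a loop that also bootstraps its values.

In Markov games, Song, Lee, and Yang (2023) obtain geometric convergence with optimistic gradient updates. Danihelka et al. (2022) guarantee policy improvement from few simulations when one player acts at a time. The simultaneous-move search guarantees used by SM-AZ are asymptotic (Kovařík and Lisý 2020).

## 4 Strategy Transfer

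Given a prior strategy $\hat\sigma$ and a weight $c>0$, *strategy transfer* starts regret matching at
$$R_{i,0}=c\,\hat\sigma_i/\|\hat\sigma_i\|.\tag{2}$$
It returns the plain average $\bar\sigma=\frac1T\sum_{t<T}\sigma_t$ and the average $v$ of the $T$ expected payoffs.

We treat one matrix game, then a search tree, then the training loop. All proofs are in the appendix.

| Warm start | Initial regrets | Gap from a prior with gap $\varepsilon$ |
|---|---|---|
| None | $0$ | $\Theta(T^{-1/2})$ |
| Exact regret transfer | $m\hat R$, any $m$ | $\Omega(\min\{\varepsilon,T^{-1/2}\})$ |
| Strategy transfer | (2), with $c\asymp\sqrt T$ | $O(\varepsilon\,T^{-1/2})$ |

*Table 1: Quick reference for a fixed game. The lower bounds hold for the games of Theorem 1.*

### 4.1 Transfer in a Single Game

Regret matching plays $\sigma^*$ when each player's regrets point along $\sigma_i^*$. If $\sigma^*$ is a fully mixed equilibrium, however, every true regret vector satisfies $\langle\sigma^*,R\rangle=0$. Accurate regrets therefore start the solver away from the equilibrium and keep it away.

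**Theorem 1 (Limit of regret transfer).** *Suppose $A$ has a unique equilibrium, which is fully mixed and is not the uniform profile. There is $\alpha>0$, depending only on $A$, such that for every exact prior, every $m\ge0$, and every $T\ge1$,*
$$\operatorname{gap}(\sigma^{\mathrm{RT}})\ \ge\ \alpha\,\frac{m\operatorname{gap}(\hat\sigma)+\sqrt T}{m+T}\ \ge\ \alpha\min\{\operatorname{gap}(\hat\sigma),\,T^{-1/2}\}.$$

In particular, repeating regret transfer with fixed $m$ and $T$ never drives the gap to zero. Even the ideal prior $(0,\sigma^*)$ is made worse by search.

Strategy transfer removes this limit. We allow the matrix to change between iterations, as it does inside a tree.

**Theorem 2 (Multiplicative transfer).** *There is $C\ge1$, polynomial in $n$, with the following property. Run strategy transfer with $c\ge C\sqrt T$, using an arbitrary matrix $A_t$ with entries in $[0,1]$ at iteration $t$. For any game $A$, put $\delta=\operatorname{dist}_A(\hat\sigma)$ and $\bar e=\frac1T\sum_{t<T}\|A_t-A\|_\infty$. Then*
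$$\operatorname{gap}_A(\bar\sigma)\le C\Big(\bar e+\frac{c\,\delta}{T}\Big),\qquad |v-\operatorname{val}(A)|\le\Big(1+\frac{C\sqrt T}{c}\Big)\bar e+\frac{Cc\,\delta}{T}.$$

Taking $A_t=A$ and $c=C\sqrt T$ gives
$$\operatorname{gap}(\bar\sigma)\le \frac{C^2\delta}{\sqrt T}\le\frac{C^2\kappa(A)}{\sqrt T}\operatorname{gap}(\hat\sigma).$$
This weight does not depend on the quality of the prior. Since $\delta\le2$, even the worst prior retains the usual $T^{-1/2}$ rate.

### 4.2 Strategy Transfer Search

The depth-$D$ search takes priors $\hat V$ and $\hat\sigma$. A node $h$ with state $s_h$ starts with the estimate $v(h)=\hat V(s_h)$ and the regrets (2) built from $\hat\sigma(s_h)$. The search calls Algorithm 1 at the root $T$ times.

> **Algorithm 1: Simulate$(h)$**
> 1. If $h$ has depth $D$, return.
> 2. Select a joint action and call Simulate on the corresponding child.
> 3. Form the matrix with entries $r(s_h,a)+\gamma\,v(ha)$ from the children's current estimates.
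> 4. Perform one regret-matching iteration on this matrix.
> 5. Set $v(h)$ to the average expected payoff of the iterations performed at $h$.

The selection rule is arbitrary, subject to one condition for some fixed $b\ge1$: each joint action occurs at least $\lfloor t/b\rfloor$ times among a node's first $t$ selections. For example, one can interleave a round robin with samples from the current strategies.

Steps 4 and 5 use expected payoffs, whereas SM-AZ uses the sampled joint action. This needs no additional network calls, because SM-AZ already evaluates every successor on expansion. Exploration then decides only which child is refined.

Define the prior errors and the successor maximum by
$$e(s)=|\hat V(s)-V^*(s)|,\quad \delta(s)=\operatorname{dist}_{Q^*(s)}(\hat\sigma(s)),\quad (Mz)(s)=\max_a z(f(s,a)).$$

**Theorem 3 (Search error proportional to prior error).** *Let $\theta\in(0,1]$ and $c=C\sqrt T/\theta$. Define*
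$$F=\big((1+\theta)\gamma\big)^DM^De+\lambda\sum_{d=0}^{D-1}M^d(e+\delta),\qquad \lambda=\frac{2C^2\,\big(4b(1+\ln T)\big)^{D-1}}{\theta\sqrt T}.$$
*On every run from a root state $s$, the root outputs satisfy $|v-V^*(s)|\le F(s)$ and $\operatorname{gap}_{Q^*(s)}(\bar\sigma)\le C\,F(s)$.*

### 4.3 Learning the Priors

At outer iteration $k$, search with priors $(V_k,\sigma_k)$ defines targets $(v_k,\bar\sigma_k)$ at each state. The next priors are fitted to these targets.

Let $\|\cdot\|_\circ$ be either the supremum norm or an $L_p(\mu)$ norm on $\mathcal S$, with all functions assumed measurable. Suppose that
$$\|M^dz\|_\circ\le\Gamma_d\|z\|_\circ\quad(z\ge0,\ 0\le d\le D),\qquad \rho:=\gamma^D\Gamma_D<1.$$
In the supremum norm one can take $\Gamma_d=1$. In $L_p(\mu)$ one can take the coverage constants $C_{p,\mu,d}$ of Becker and Sunberg when these are finite.

Suppose also that, for every $k$, the fitting errors $|V_{k+1}-v_k|$ and $\|\sigma_{k+1}-\bar\sigma_k\|$ have $\|\cdot\|_\circ$-norm at most $\varepsilon_V$ and $\varepsilon_\sigma$. Write $e_k,\delta_k$ for the errors of the $k$th priors.

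**Theorem 4 (End-to-end bound at a fixed budget).** *Fix $\rho'\in(\rho,1)$. There are $\theta,C',\alpha>0$, depending only on $n,b,D,\rho,\rho'$ and the $\Gamma_d$, such that the following holds whenever $\omega:=C'(1+\ln T)^{D-1}/\sqrt T\le1$. The error $Z_k=\|e_k\|_\circ+\omega\|\delta_k\|_\circ$ satisfies*
$$Z_k\le(\rho')^kZ_0+\frac{\varepsilon_V+\omega\,\varepsilon_\sigma+2\omega\,\big\|\mathbf 1\{\kappa(Q^*(\cdot))>\alpha/\omega\}\big\|_\circ}{1-\rho'}.$$

The budget is the same at every state and iteration, and exploration contributes no bias. In $L_p(\mu)$, the indicator term is $o(\omega)$ as $T\to\infty$.

On a finite state space, the indicator vanishes for large finite $T$. With exact fitting, values and policies then approach the solution set from any initialization, at any prescribed rate above $\gamma^D$.

### 4.4 The Smallest Budget

The budget in Theorem 4 depends on the conditioning of the game. We now ask how little search is enough if a slower rate is acceptable.

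Take a finite state space, $D=1$, and exact fitting. One round runs $T$ iterations on $Q_{V_k}(s)$ at each state, then sets $\sigma_{k+1}(s)=\bar\sigma$ and $V_{k+1}(s)=v$. We also consider the *weighted average* $\sigma_{k+1,i}(s)\propto\sum_{t<T}R_{i,t}^+$, which sums before normalizing.

**Theorem 5 (Six iterations).**

1. *Let $T\le5$ and $c>0$. Consider any one-shot or repeated matrix game with at least two actions per player and a unique, fully mixed equilibrium. With either average, the policy never changes if $T=1$, and the equilibrium is a repelling fixed point if $2\le T\le5$.*
2. *Let $T\ge6$. There is $c_0$, depending only on $n$ and $T$, such that the following holds for $c\ge c_0$ and either average. In every finite discounted game, from every initialization sufficiently close to the solution set, $(V_k,\sigma_k)$ converges geometrically to $V^*$ and an equilibrium policy.*
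3. *Let $T\ge6$, and suppose the game is finite and acyclic, with terminal values fixed at zero. With the weighted average and $c$ sufficiently large for the game, convergence is geometric from every initialization.*

Parts 2 and 3 require neither unique equilibria nor a slowly updated value function. Their rates, and the neighborhood in part 2, depend on the game and on $c$.

## 5 A Worked Example

Take matching pennies, $A=I_2$, with $c=\sqrt2$. By the linearization in Appendix A.6, one round multiplies a small policy error by $\big|\frac1T\sum_{t<T}(1+\mathrm i/2)^t\big|$, to first order.

| $T$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Factor | 1.031 | 1.044 | 1.039 | 1.014 | **0.970** | 0.909 | 0.832 |

*Table 2: Local error factor per round.*

The iterates spiral outward, while averaging over an arc pulls inward. Six iterations are the first for which the second effect wins.

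## 6 Conclusion

Whether regret-matching search improves its prior depends on how the prior is loaded. Transferred regrets give at best the minimum of the prior error and the search error, up to a constant. A transferred strategy gives their product and supports convergent training with six iterations per search.

The analysis uses expected updates at each node and takes fitting errors as given. The number six belongs to the two averages studied here, and other output rules can have other thresholds. We have not proved global convergence at that budget for games with cycles, and we report no experiments.

## AI Use Disclosure

This paper was written by an AI system. Its proofs have not been machine-checked.

## Appendix A: Theoretical Results

### A.1 Basic identities

Fix an equilibrium $\sigma^*$ of $A$ and let $\zeta=-g(\sigma^*)$. Then $\zeta\ge0$ and $\sigma^*_a\zeta_a=0$ for every action $a$. Direct expansion gives
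$$\langle\sigma_i,g_i(\sigma)\rangle=0,\qquad \langle\sigma^*,g(\sigma)\rangle=\langle\sigma,\zeta\rangle\ge0.\tag{3}$$
If $(\tilde g,\tilde\sigma)$ is a weighted average of pairs $(g(\sigma),\sigma)$, the average payoffs cancel between the players, so
$$\operatorname{gap}(\tilde\sigma)=\textstyle\sum_i\max_a\tilde g_i(a).\tag{4}$$
By (3), $\langle R_{i,t}^+,R_{i,t+1}^+\rangle\ge\langle R_{i,t}^+,R_{i,t+1}\rangle=\|R_{i,t}^+\|^2$, whichever matrix is used at iteration $t$. Hence
$$\|R_{i,t+1}^+\|^2-\|R_{i,t}^+\|^2\ge\|R_{i,t+1}^+-R_{i,t}^+\|^2.\tag{5}$$

Suppose $\|A'-A\|_\infty=e$. The vector $g^{A'}(\sigma)-g^A(\sigma)$ has entries of size at most $2e$ and is orthogonal to $\sigma$. Therefore
$$\langle\sigma^*,g^{A'}(\sigma)\rangle\ge\langle\sigma,\zeta\rangle-O(e\|\sigma-\sigma^*\|),\qquad \|g^{A'}(\sigma)+\zeta\|=O(\|\sigma-\sigma^*\|+e).\tag{6}$$

Write $x_i=\sigma_i/\|\sigma_i\|$. Since $n^{-1/2}\le\|\sigma_i\|\le1$, the map $\sigma_i\mapsto x_i$ and its inverse are $2\sqrt n$-Lipschitz. Thus the *energy*
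$$E(\sigma)=\sum_i\big(\|\sigma_i^*\|-\langle\sigma_i^*,x_i\rangle\big)=\frac12\sum_i\|\sigma_i^*\|\,\|x_i-x_i^*\|^2\tag{7}$$
is comparable to $\|\sigma-\sigma^*\|^2$. All constants so far are polynomial in $n$.

### A.2 Limit of regret transfer

*Proof of Theorem 1.* Constants here depend only on $A$. Let $\beta=\min_a\sigma_a^*>0$ and $N_t=\|R_t^+\|$. By (5), $N_t$ is nondecreasing.

Each $R_{i,t}$ is zero or has a positive entry. Indeed, (5) preserves the existence of a positive entry. If $R_{i,t}=0$, the player plays uniformly, so the entries of $R_{i,t+1}$ sum to zero. It follows that an action with negative regret is never played.

Since $\sigma^*$ is fully mixed, $\zeta=0$. Exactness and (3) give $\langle\sigma^*,R_t\rangle=0$. Hence $\beta\|R_t^-\|_1\le\sqrt2N_t$, and $\|R_t\|=O(N_t)$.

**The first step.** Either $R_0=0$ and $\sigma_0$ is uniform, or $R_0$ has a negative entry and $\sigma_0$ omits an action. In both cases $\sigma_0$ is bounded away from $\sigma^*$. By (1), $\|R_1-R_0\|=\|g(\sigma_0)\|=\Omega(1)$, so $N_1=\Omega(1)$.

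**The regrets keep moving.** We claim that the following holds for a small constant $\epsilon>0$. For each $t\ge1$, with $N=N_t$ and $W=\lceil N/\epsilon\rceil$, some $\tau\in(t,t+W]$ has $\|R_\tau^+-R_t^+\|\ge\epsilon N$.

Suppose not. Then $\|R_\tau\|=O(N)$ throughout the window. By (4) and (1),
$$\Big\|\frac1w\sum_{\tau=t}^{t+w-1}\sigma_\tau-\sigma^*\Big\|=O(N/w)\qquad(1\le w\le W).\tag{8}$$
One player, say Player 1, has $\|R_{1,t}^+\|\ge N/\sqrt2$. That player's strategy moves by $O(\epsilon)$ in the window. Taking $w=W$ in (8) gives $\sigma_{1,\tau}=\sigma_1^*+O(\epsilon)$ throughout.

For small $\epsilon$, every entry of $R_{1,t}$ is therefore positive, and $\langle\sigma_1^*,R_{1,t}\rangle\ge\beta N/\sqrt2$. By orthogonality, some action $a$ has $R_{2,t}(a)\le-\beta N/\sqrt2$.

Player 2 has zero immediate regret against $\sigma_1^*$. Hence the entries of $g_2(\sigma_\tau)$ have size at most $C_1\epsilon$, for a constant $C_1\ge1$. Action $a$ thus remains unplayed for $w=\lceil\beta N/(2C_1\epsilon)\rceil\le W$ iterations. Now (8) gives $\beta=O(\epsilon)$, which is false for small $\epsilon$. This proves the claim.

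**Summing over windows.** Fix such an $\epsilon$. Since $N_t=\Omega(1)$, we have $W=O(N_t)$. The claim, (5), and Cauchy–Schwarz give
$$N_{t+W}^2-N_t^2\ge\epsilon^2N_t^2/W=\Omega(W).$$
Cover $[1,T]$ by consecutive windows. The complete windows have total length $O(N_T^2)$, and the remainder has length $O(N_T)$. Hence $N_T=\Omega(\sqrt T)$.

By (4), also $N_T\ge N_0\ge m\operatorname{gap}(\hat\sigma)/\sqrt2$. Finally, (4) gives $\operatorname{gap}(\sigma^{\mathrm{RT}})\ge N_T/(\sqrt n\,(m+T))$, which proves the first inequality. The second holds because a weighted average is at least the minimum. ∎

### A.3 Multiplicative transfer

*Proof of Theorem 2.* Constants here are polynomial in $n$. Let $\sigma^*$ be the equilibrium nearest to $\hat\sigma$. Put
$$e_t=\|A_t-A\|_\infty,\quad \delta_t=\|\sigma_t-\sigma^*\|,\quad g_t=g^{A_t}(\sigma_t),\quad c_{i,t}=\|R_{i,t}^+\|.$$
Then $R_{i,t}^+=c_{i,t}x_{i,t}$, and $c_{i,t}\ge c$ by (5). Define
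$$L_t=\sum_i\big(\|\sigma_i^*\|\,c_{i,t}-\langle\sigma_i^*,R_{i,t}\rangle\big).$$
Since $R_t\le R_t^+$, we have $L_t\ge cE(\sigma_t)$, with equality at $t=0$.

**One iteration.** Let $\Delta_i=x_{i,t+1}-x_{i,t}$. Using $\langle x_{i,t},g_{i,t}\rangle=0$,
$$c_{i,t+1}=\langle x_{i,t+1},R_{i,t}+g_{i,t}\rangle\le c_{i,t}\big(1-\tfrac12\|\Delta_i\|^2\big)+\langle\Delta_i,g_{i,t}\rangle.$$
Therefore
$$c_{i,t+1}-c_{i,t}\le\langle\Delta_i,g_{i,t}+\zeta_i\rangle-\tfrac c2\|\Delta_i\|^2-\langle\Delta_i,\zeta_i\rangle.\tag{9}$$
The vector $\zeta$ need not be small, but its contribution to $L_t$ nearly cancels. Since $\langle x_{i,t+1},\zeta_i\rangle\ge0$,
$$\langle\sigma_{i,t},\zeta_i\rangle\ge-\|\sigma_{i,t}\|\langle\Delta_i,\zeta_i\rangle.$$
Combine this with (6) and (9). In the resulting bound on $L_{t+1}-L_t$, the coefficient of $\langle\Delta_i,\zeta_i\rangle$ is $\|\sigma_{i,t}\|-\|\sigma_i^*\|$, of size at most $\delta_t$. So
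$$\begin{aligned}L_{t+1}-L_t&\le\sum_i\Big(O(\delta_t+e_t)\|\Delta_i\|-\frac{c}{2\sqrt n}\|\Delta_i\|^2\Big)+O(e_t\delta_t)\\&\le O\big((\delta_t+e_t)^2/c+e_t\delta_t\big).\end{aligned}$$

**The iterates stay close.** Let $\Lambda=\max_{t\le T}\sqrt{L_t/c}$ and $S=T\bar e/c$. By (7), both $\delta_t$ and $\|x_t-x^*\|$ are $O(\Lambda)$. Summing the last display gives
$$\Lambda^2=O\big(\delta^2+T\Lambda^2/c^2+S^2+S\Lambda\big).$$
If $c/\sqrt T$ exceeds a suitable polynomial in $n$, the second term can be absorbed. Then $\Lambda=O(\delta+S)$.

**The norms grow little.** The first two terms on the right of (9) total at most $\|g_{i,t}+\zeta_i\|^2/(2c)$. This is $O((\delta_t+e_t)/c)$, because $\delta_t+e_t\le3$. The last term telescopes to at most $\langle x_{i,0},\zeta_i\rangle=\langle x_{i,0}-x_i^*,\zeta_i\rangle=O(\delta)$. Using $c\ge\sqrt T$,
$$\frac{c_{i,T}-c}{T}=O\Big(\frac{\Lambda+\bar e}c+\frac\delta T\Big)=O\Big(\frac{c\delta}T+\frac{\sqrt T}{c}\,\bar e\Big).\tag{10}$$

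**The gap.** Entrywise,
$$R_{i,T}-R_{i,0}\le c_{i,T}x_{i,T}-c\,x_{i,0}\le(c_{i,T}-c)+O(c\Lambda).$$
The entries of $\sum_tg^A(\sigma_t)$ differ from those of $R_T-R_0$ by at most $2T\bar e$. The gap bound now follows from (4), (10), and $c\Lambda/T=O(c\delta/T+\bar e)$.

**The value.** Since $\sigma_1^*$ guarantees $\operatorname{val}(A)-e_t$ in $A_t$,
$$T\big(\operatorname{val}(A)-\bar e-v\big)\le\langle\sigma_1^*,R_{1,T}-R_{1,0}\rangle\le(c_{1,T}-c)+L_0.$$
Here $L_0=O(c\delta^2)=O(c\delta)$. Apply (10), and argue symmetrically for Player 2. ∎

### A.4 Search and end-to-end error

*Proof of Theorem 3.* Let $H=1+\ln T$. Define functions on $\mathcal S$ by
$$U_d=((1+\theta)\gamma)^dM^de,\qquad W_0=0,\qquad W_d=e+2Cc\,\delta+4bH\,MW_{d-1}.$$
We show by induction on $d$ that a node with $d$ levels below it, after $j\le T$ visits, has value error at most $U_d+W_d/(j+1)$ at its state. This is immediate if $d=0$ or $j=0$.

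Otherwise, consider the node's $t$th iteration, for $1\le t\le j$. Each child has at least $\lfloor t/b\rfloor$ visits, and $\lfloor t/b\rfloor+1\ge t/b$. The matrix used is thus within $\gamma MU_{d-1}+b\,MW_{d-1}/t$ of $Q^*$. Averaging over $t$ gives
$$\bar e\le\gamma MU_{d-1}+bH\,MW_{d-1}/j.$$
Theorem 2 applies with $j$ iterations, and $C\sqrt j/c\le\theta\le1$. It bounds the value error by
$$U_d+\frac{2bH\,MW_{d-1}+Cc\,\delta}{j}\le U_d+\frac{W_d}{j+1}.$$
This completes the induction.

At the root, the same bound on $\bar e$ gives a gap of at most $C(U_D+W_D/T)$. The operator $M$ is monotone, subadditive, and positively homogeneous, so
$$W_D\le2Cc\,(4bH)^{D-1}\sum_{d<D}M^d(e+\delta).$$
Hence $U_D+W_D/T\le F$. ∎

*Proof of Theorem 4.* Let $\xi=(\rho'-\rho)/3$, and choose $\theta\in(0,1]$ with $(1+\theta)^D\rho\le\rho+\xi$. Set $\omega=\xi^{-1}\lambda\sum_{d<D}\Gamma_d$, which defines $C'$, and set $\alpha=\xi/C$.

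Let $F_k$ be the function of Theorem 3 at iteration $k$. Since $\omega\le1$,
$$\|F_k\|_\circ\le(\rho+\xi)\|e_k\|_\circ+\xi\omega\big(\|e_k\|_\circ+\|\delta_k\|_\circ\big)\le(\rho+2\xi)Z_k.$$
Theorem 3 gives $\|e_{k+1}\|_\circ\le\|F_k\|_\circ+\varepsilon_V$.

At states with $\kappa\le\alpha/\omega$, Theorem 3 and (1) put $\bar\sigma_k$ within $\xi F_k/\omega$ of an equilibrium. At other states the distance is at most $2$. Hence
$$\omega\|\delta_{k+1}\|_\circ\le\xi\|F_k\|_\circ+2\omega\|\mathbf 1\{\kappa>\alpha/\omega\}\|_\circ+\omega\varepsilon_\sigma.$$
Add the two bounds, use $(1+\xi)(\rho+2\xi)\le\rho'$, and unroll the recursion. ∎

### A.5 One short search

Fix $T\ge6$ and let $\eta=1/c$. Constants now depend only on $n$ and $T$, unless stated otherwise. For a prior $\sigma$ with unit vectors $x$, define
$$q=\eta\,g^A(\sigma),\qquad \nu=\|\max(q,-x)\|,\qquad \phi(\sigma)=\sum_aq_a^-\min(x_a,Tq_a^-).$$
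Here $a$ ranges over both players' actions. The quantity $\nu$ measures the first step of the solver. The term $\phi$ will pay for actions whose regret reaches zero during the search.

**Lemma 1 (Improvement).** *There are constants $K,\alpha,\eta_0>0$ such that the following holds for $\eta\le\eta_0$. Let $\sigma^*$ be any equilibrium of $A$, and put $\Psi=E+K\phi$. Run strategy transfer from $\sigma$ on a matrix $A'$, and set*
$$e=\|A'-A\|_\infty,\quad \chi=\nu+e,\quad \delta=\|\sigma-\sigma^*\|,\quad \beta=\min_i\langle\sigma_i^*,x_i\rangle.$$
*The weighted average $\sigma'$ satisfies*
$$\Psi(\sigma')\le\Psi(\sigma)-\alpha\beta\big(\nu^2+\phi(\sigma)\big)-\tfrac\eta2\langle\sigma,\zeta\rangle+O(\eta\chi^2+e\delta).$$
*The plain average satisfies the same bound with an additional $O(\delta\chi^2)$.*

*Proof.* Write $P_t=\eta R_t$, $X_t=P_t^+$, $w_t=X_t-x$, and $q_t=\eta g^{A'}(\sigma_t)$. Thus $P_0=x$ and $P_{t+1}=P_t+q_t$. Bars denote averages over $0\le t<T$.

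**Step 1: the trajectory.** We have $\|w_t\|=O(\eta)$, and $\|X_{i,t}\|\ge1$ by (5). Induction on $t$ gives
$$P_t=x+tq+O(\eta\chi),\qquad \|w_t\|+\|\sigma_t-\sigma\|=O(\chi),\qquad q_t=q+O(\eta\chi).\tag{11}$$
Indeed, the first estimate implies the second because $|\max(tq_a,-x_a)|\le t\,|\max(q_a,-x_a)|$. The second implies the third, which gives the first at time $t+1$.

Divide the actions into three classes:

- *small*, if $|q_a|\le\sqrt\eta\,\chi$;
- *dying*, if $q_a<-\sqrt\eta\,\chi$ and $x_a\le T|q_a|$;
- *free*, otherwise.

For actions that are not small, $q_t(a)=(1+O(\sqrt\eta))q_a$. Free actions therefore have $P_t(a)\ge0$ for all $t<T$. They also have $|q_a|\le\nu$.

Put $B=\sum_{\text{dying}}x_a|q_a|$. Since $\min(x_a,|q_a|)^2\le x_a|q_a|$,
$$\nu^2\le\sum_{\text{free}}q_a^2+B+O(\eta\chi^2),\qquad \phi(\sigma)\le T\nu^2+B+O(\eta\chi^2).\tag{12}$$

**Step 2: the norm of the average.** We have $w_t=P_t^-+\sum_{j<t}q_j$. By (3), $\langle x_i,q_{i,j}\rangle=-\langle w_{i,j},q_{i,j}\rangle$. Expanding $\|x_i+\bar w_i\|^2$ therefore shows that $\|\bar X_i\|^2-1$ is the sum, over player $i$'s actions, of
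$$J_a=\bar w_a^2+\frac2T\sum_{t<T}\Big(x_aP_t^-(a)-\sum_{j<t}w_j(a)q_j(a)\Big).$$

For a free action, $P_t^-(a)=0$ and $w_t(a)=tq_a+O(\eta\chi)$. Hence
$$J_a=\Big[\frac{(T-1)^2}4-\frac2T\binom T3\Big]q_a^2+O(\eta\chi^2)=-\frac{(T-1)(T-5)}{12}\,q_a^2+O(\eta\chi^2).$$
Because $T\ge6$, the coefficient is at most $-5/12$.

For a small action, $q_t(a)$, $w_t(a)$, and $P_t^-(a)$ are all $O(\sqrt\eta\chi)$. Moreover, $P_t^-(a)>0$ forces $x_a=O(\sqrt\eta\chi)$. So $J_a=O(\eta\chi^2)$.

For a dying action, $|w_t(a)|\le x_a\le T|q_a|$ and $P_t^-(a)=O(|q_a|)$. So $J_a=O(x_a|q_a|)$.

**Step 3: the energy.** The weighted average has unit vectors $\bar X_i/\|\bar X_i\|$. Therefore
$$E(\sigma')-E(\sigma)=-\langle\sigma^*,\bar w\rangle+\sum_i\ell_i\big(\|\bar X_i\|^2-1\big),\qquad \ell_i=\frac{\langle\sigma_i^*,\bar X_i\rangle}{\|\bar X_i\|(\|\bar X_i\|+1)}.$$
Here $0\le\ell_i\le1$ and $\ell_i\ge\beta/2-O(\eta)$.

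Since $\bar w\ge\sum_{j<T}\frac{T-1-j}{T}q_j$ entrywise, (6) and (11) give
$$\langle\sigma^*,\bar w\rangle\ge\tfrac\eta2\langle\sigma,\zeta\rangle-O(\eta e(\delta+\chi)).$$
Combining this with Step 2 and (12), for a constant $C_2$,
$$E(\sigma')-E(\sigma)\le-\tfrac\beta5\nu^2-\tfrac\eta2\langle\sigma,\zeta\rangle+C_2B+O(\eta\chi^2+e\delta).\tag{13}$$

The plain average is proportional to a convex combination of the $X_{i,t}$ with weights proportional to $1/\|X_{i,t}\|_1$. These weights are $1/T+O(\max_t\|w_t\|)$, so the combination is $\bar X_i+O(\chi^2)$. Within distance $O(\eta)$ of $x_i$, the function $X\mapsto\langle\sigma_i^*,X\rangle/\|X\|$ has gradient $O(\delta+\eta)$. Thus (13) holds for the plain average with an additional $O(\delta\chi^2)$.

**Step 4: the boundary term.** Let $x',q'$ correspond to the output $\sigma'$. For either average,
$$x_a'=(1+O(\eta))\bar X_a,\qquad q'=q+O(\eta\chi).$$
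We compare the terms of $\phi(\sigma')$ and $\phi(\sigma)$.

- A small action contributes at most $T(q_a')^2=O(\eta\chi^2)$ to $\phi(\sigma')$.
- A free action with $q_a>0$ contributes zero to both. One with $q_a<0$ contributes $Tq_a^2$ before, and at most $T(q_a')^2=Tq_a^2+O(\eta\chi^2)$ after.
- A dying action contributes $x_a|q_a|$ before. For $t\ge1$ it has $X_t(a)\le(x_a-|q_a|/2)^+\le(1-\frac1{2T})x_a$, so $\bar X_a\le(1-\frac1{4T})x_a$. For small $\eta$, its new contribution is at most $x_a'|q_a'|\le(1-\frac1{5T})x_a|q_a|$.

Therefore
$$\phi(\sigma')\le\phi(\sigma)-\frac B{5T}+O(\eta\chi^2).$$
Multiply by $K=5T(C_2+1)$ and add (13). The terms in $\nu$ and $B$ total $-\beta\nu^2/5-B$. By (12) and $\beta\le1$, this is at most $-\alpha\beta(\nu^2+\phi(\sigma))+O(\eta\chi^2)$ for a constant $\alpha>0$. ∎

Let $\Psi^*$ denote the minimum of $\Psi$ over all equilibria $\sigma^*$.

**Lemma 2 (Local contraction).** *Take $\sigma^*$ attaining $\Psi^*(\sigma)$, with the notation of Lemma 1. Suppose $\eta$ and $\delta$ are below constants depending only on $n,T$. There is $\alpha'\in(0,1)$, depending also on $\eta$ and $\kappa(A)$, such that for either average*
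$$\Psi^*(\sigma')\le\Psi^*(\sigma)-\alpha'\big(\Psi^*(\sigma)+\langle\sigma,\zeta\rangle\big)+O(e^2+e\delta),\tag{14}$$
$$|v-\operatorname{val}(A)|\le e+O\big(\Psi^*(\sigma)+\langle\sigma,\zeta\rangle+e^2\big).\tag{15}$$
*Moreover, $\|\sigma'-\sigma\|=O(\delta+e)$ and $\Psi^*(\sigma)=O(\delta)$.*

*Proof.* For small $\delta$ we have $\beta\ge1/(2\sqrt n)$. Since $\chi^2\le2\nu^2+2e^2$, the error $O((\eta+\delta)\nu^2)$ in Lemma 1 can be absorbed.

By (7) and the choice of $\sigma^*$, $\delta$ is comparable to $\operatorname{dist}_A(\sigma)$. Also,
$$\nu\ge\|q^+\|\ge\eta\operatorname{gap}_A(\sigma)/\sqrt2.$$
Hence (1) gives $\nu^2=\Omega(\eta^2E(\sigma)/\kappa(A)^2)$, which proves (14).

The map $\sigma\mapsto\max(q,-x)$ is Lipschitz and vanishes at $\sigma^*$, so $\nu=O(\delta)$. Together with (11) and $\phi\le T\|q\|\nu$, this proves the last two claims. It also gives $\|\sigma_t-\sigma^*\|=O(\delta+e)$.

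For (15), expand the payoff in $A$:
$$u(\sigma_t)-\operatorname{val}(A)=(\sigma_{1,t}-\sigma_1^*)^\top A(\sigma_{2,t}-\sigma_2^*)-\langle\sigma_{1,t},\zeta_1\rangle+\langle\sigma_{2,t},\zeta_2\rangle.$$
The first term is $O(\delta^2+e^2)$. By (6), $q_j(a)=\eta(-\zeta_a+O(\delta+e))$, so $\zeta_a\,q_j^+(a)=O(\delta^2+e^2)$. Hence
$$\langle\sigma_t,\zeta\rangle\le\langle X_t,\zeta\rangle\le\langle x,\zeta\rangle+\sum_{j<t}\langle q_j^+,\zeta\rangle=O\big(\langle\sigma,\zeta\rangle+\delta^2+e^2\big).$$
Payoffs in $A'$ differ from those in $A$ by at most $e$, and $\delta^2=O(\Psi^*(\sigma))$. This proves (15). ∎

### A.6 The smallest budget

*Proof of Theorem 5, part 1.* The stage game is a fixed matrix $A$ up to an additive constant, which does not affect regrets. The case $T=1$ is immediate.

Near $\sigma^*$, a round is a smooth map. Define
$$\Pi_i=I-\sigma_i^*\mathbf 1^\top,\qquad G=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad H=\operatorname{diag}_i\big(\|\sigma_i^*\|\,\Pi_i\Pi_i^\top\big).$$
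At equilibrium, $d\sigma_i=c^{-1}\|\sigma_i^*\|\Pi_i\,dR_i$ and $dg=G\,d\sigma$. For a vector $z$ tangent to the simplices, $\langle\sigma_i^*,(Gz)_i\rangle=0$, so $\Pi_i^\top(Gz)_i=(Gz)_i$. It follows that
$$d\sigma_{t+1}=(I+HG/c)\,d\sigma_t.$$

The matrix $H$ is symmetric and positive semidefinite, and its range is the tangent space. On that space, $HG$ is similar to the skew-symmetric map $H^{1/2}GH^{1/2}$, so its eigenvalues are imaginary.

None of them is zero. Indeed, $HGz=0$ implies $\Pi_i^\top(Gz)_i=0$, and hence $Gz=0$. Then $\sigma^*+\tau z$ is an equilibrium for small $\tau$, and uniqueness forces $z=0$.

Both averages have Jacobian $\frac1T\sum_{t<T}(I+HG/c)^t$. Its eigenvalues are $\frac1T\sum_{t<T}(1+\mathrm iy)^t$ for real $y\ne0$. For $T=2,3,4,5$, their squared moduli are respectively
$$1+\frac{y^2}4,\qquad 1+\frac{y^2}3+\frac{y^4}9,\qquad 1+\frac{y^2}4+\frac{y^4}4+\frac{y^6}{16},\qquad 1+\frac{2y^4}5+\frac{y^6}5+\frac{y^8}{25}.$$
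All exceed one, so the fixed point is repelling.

*Part 2.* Let $\epsilon_k=\|V_k-V^*\|_\infty$. Apply Lemma 2 at each state with $A=Q^*(s)$ and $A'=Q_{V_k}(s)$, so that $e\le\gamma\epsilon_k$. Take the smallest $\alpha'$ over the finitely many states.

Let $Y_k$ and $z_k$ be the sums over states of $\Psi^*(\sigma_k(s))$ and $\langle\sigma_k(s),\zeta\rangle$. While $Y_k$ is small, (14) and (15) give, for a game-dependent constant $C_3$,
$$\begin{aligned}Y_{k+1}&\le Y_k-\alpha'(Y_k+z_k)+C_3\epsilon_k\big(\epsilon_k+\sqrt{Y_k}\big),\\ \epsilon_{k+1}&\le\gamma\epsilon_k+C_3\big(Y_k+z_k+\epsilon_k^2\big).\end{aligned}$$
Put $\tau=\alpha'/(2C_3)$. Whenever $Y_k+\tau\epsilon_k$ is small enough, these inequalities imply
$$Y_{k+1}+\tau\epsilon_{k+1}\le\Big(1-\frac{\alpha'}2\Big)Y_k+\frac{1+\gamma}2\,\tau\epsilon_k.$$
Smallness holds initially because $\Psi^*=O(\delta)$, and this contraction preserves it. So $Y_k$ and $\epsilon_k$ decay geometrically.

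The policy increments are $O(\sqrt{Y_k}+\epsilon_k)$. The policies therefore converge geometrically, and their limit is an equilibrium at every state.

*Part 3.* We use backward induction over the states. Fix a state whose successors' values converge geometrically. Its matrix errors $e_k=\|Q_{V_k}(s)-Q^*(s)\|_\infty$ then decay geometrically.

By strict complementarity (Goldman and Tucker 1956), $Q^*(s)$ has an equilibrium with $\beta_0:=\min_a(\sigma_a^*+\zeta_a)>0$. Since $x\ge\sigma$ entrywise, every profile satisfies
$$\beta+\langle\sigma,\zeta\rangle\ge\beta_0.$$
Also $\nu=O(\eta)$, so $\eta/2\ge\alpha\nu^2$ for small $\eta$. For $\eta$ sufficiently small in terms of $\beta_0$, Lemma 1 with this fixed equilibrium gives
$$\Psi(\sigma_{k+1}(s))\le\Psi(\sigma_k(s))-\tfrac12\alpha\beta_0\,\nu_k^2+O(e_k).$$
Since $\Psi\ge0$ and $\sum_ke_k<\infty$, we obtain $\nu_k\to0$. Hence the gap tends to zero, and so does the distance to the equilibrium set.

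Lemma 2 therefore applies for all large $k$. By (14),
$$\Psi^*(\sigma_{k+1}(s))\le(1-\alpha')\Psi^*(\sigma_k(s))+O(e_k),$$
so $\Psi^*$ decays geometrically. The policy increments decay geometrically too. By (15) and $\langle\sigma,\zeta\rangle=O(\delta)$, so does the value error at this state.

This completes the induction. Because there are finitely many states, one sufficiently large $c$ serves them all. ∎
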